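\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\title{Extremes of the zero-average Gaussian free field\\
on random regular graphs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hartung, Klippel and M\"onch proved that, for fixed $r\ge3$, the rescaled
extremal process of the zero-average Gaussian free field on a random
$r$-regular graph converges, jointly with its maximum, to a Poisson point
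process with intensity $e^{-t}\dd t$ and its largest atom. We give a short
proof of this theorem in both its quenched and annealed forms. The main step
shows that for centred Gaussian vectors with covariance eigenvalues bounded
away from zero and infinity, this Poisson limit follows from convergence of
the expected number of exceedances. As a result, neither Gaussian comparison
nor any estimate of an off-diagonal entry of the Green function is needed.
\end{abstract}

\section{Introduction and main result}

The zero-average Gaussian free field (GFF) on regular expanders is best known
from work on level-set percolation \cite{AC,Cerny,Conchon}. This note is about
its highest values. Poisson limits for the extremes of free fields are known on
$\mathbb Z^d$ \cite{CCH} and on the discrete torus \cite{DH} when $d\ge3$. On
random regular graphs the Poisson limit is a theorem of Hartung, Klippel and
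M\"onch \cite{HKM}, and our purpose is to simplify its proof.

The argument in \cite{HKM} interpolates between the standardised field and
independent variables. The error is a sum over pairs of vertices. Bounding it
takes a bivariate Gaussian estimate, a local approximation of the Green
function, and the pointwise decay bound of \cite[Proposition~2.2]{AC}, with
close and distant pairs treated separately. Cipriani, Hartung, Hazra and
Klippel \cite{CHHK} recently carried out the same scheme for the membrane
model, obtaining the pair estimates from heat kernels. The proof below has no
sum over pairs. The dependence between vertices enters only through the extreme
eigenvalues of a covariance matrix, and what remains is a first moment.

Fix $r\ge3$ and let $N\to\infty$ through integers with $rN$ even. Under
$\mathbf P$, let $\G_N$ be uniform among the simple $r$-regular graphs on
$[N]=\{1,\dots,N\}$. Write $Q$ for the transition matrix of simple random walk
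on $\G_N$, put $L=I-Q$, and let $\Pi$ be the matrix with all entries $1/N$. If
$\G_N$ is connected, its \emph{zero-average Green function} is
\[
  G:=\int_0^\infty\big(e^{-sL}-\Pi\big)\dd s .
\]
By the spectral theorem, $G$ vanishes on constants and inverts $L$ on their
orthogonal complement, so $GL=I-\Pi$. The zero-average GFF $\Psi_N$ is the
centred Gaussian vector with covariance $G$; on disconnected graphs we set it
to zero. Its law given the graph is $\P^{\G_N}$, and the annealed law is
$\P_N=\int\P^{\G_N}\dd\mathbf P$. With
\begin{equation}\label{eq:scaling}
  \sigma_r^2:=\frac{r-1}{r-2},\qquad
  a_N:=\sqrt{2\log N}-\frac{\log\log N+\log(4\pi)}{2\sqrt{2\log N}},\qquad
  b_N:=\frac1{a_N},
\end{equation}
the extremal process and the rescaled maximum are
\[
  \mathcal P_N:=\sum_{x\in[N]}\delta_{(\Psi_N(x)/\sigma_r-a_N)/b_N},\qquad
  M_N:=\max\mathcal P_N,
\]
where $\max$ stands for the largest atom. Let $\mathcal P_\infty$ be a Poisson
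process of intensity $e^{-t}\dd t$ on $\R$, and let
$M_\infty:=\max\mathcal P_\infty$. Point measures carry the vague topology, and
$\Rightarrow$ means convergence in law.

\begin{theorem}[{\cite[Theorem~1.1]{HKM}}]\label{thm:main}
Fix $r\ge3$. There are sets $\Omega_N$ of connected $r$-regular graphs on $[N]$
with $\mathbf P(\Omega_N)\to1$ such that, for every sequence of graphs
$\G_N\in\Omega_N$,
\[
  (\mathcal P_N,M_N)\Longrightarrow(\mathcal P_\infty,M_\infty)
  \qquad\text{under }\P^{\G_N}.
\]
The same convergence holds under $\P_N$. In particular, for every $t\in\R$,
\[
  \P_N\Big(\max_{x\in[N]}\Psi_N(x)\le\sigma_r(a_N+b_Nt)\Big)
  \longrightarrow\exp(-e^{-t}).
\]
\end{theorem}

The proof has two parts.
\begin{itemize}
\item[(1)] A first-moment criterion for Gaussian vectors, proved in
Section~\ref{sec:gauss}. A lower bound on the covariance lets us split off
white noise, so that the coordinates are conditionally independent. An upper
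bound makes their conditional intensity concentrate, by the Poincar\'e
inequality. Section~\ref{sec:tree}, which is not used later, illustrates the
criterion on the regular tree.
\item[(2)] The first moment itself. For this we need $G(x,x)$ to be close to
$\sigma_r^2$ at most vertices, which Section~\ref{sec:green} obtains from one
test function and a count of short cycles.
\end{itemize}
Section~\ref{sec:proof} puts the two together. Apart from textbook probability,
we import only two classical facts on random regular graphs, their spectral gap
and their description by the pairing model. Both are also used in \cite{HKM}.

Several of the ideas have earlier sources. \v{C}ern\'y \cite{Cerny}, following
\cite{DGRS}, split white noise off the zero-average GFF in order to run a
sprinkling argument. Conditional independence has been used for maxima at least
since Berman \cite{Berman}. In statistics, bounded covariance spectra are known
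to give a Gumbel limit for the largest squared standardised coordinate; see
Cai, Liu and Xia \cite{CLX}. The distinction between good and bad vertices, and
the crude tail bound for the bad ones, are taken from \cite{HKM}.

\section{A Gaussian first-moment criterion}\label{sec:gauss}

Inequalities between symmetric matrices are meant in the sense of quadratic
forms. The letter $\zeta$ denotes a standard Gaussian variable, and
$\overline\Phi(z)=\P(\zeta>z)$. From
$\overline\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$ as $z\to\infty$ we get, with a
universal constant $C$,
\begin{gather}
  e^{-z^2/2}\le C(1+z)\,\overline\Phi(z)\qquad\text{for }z\ge0,
  \label{eq:mills}\\
  N\,\overline\Phi(a_N+b_Nt)\longrightarrow e^{-t}
  \qquad\text{locally uniformly in }t\in\R.\label{eq:tail}
\end{gather}
Note that the next theorem does not ask for equal variances.

\begin{theorem}[First-moment criterion]\label{thm:criterion}
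Fix $0<c\le K<\infty$. Let $X_N=(X_{N,i})_{i\le N}$ be centred Gaussian vectors
whose covariance matrices satisfy $cI\le\Sigma_N\le KI$. Suppose that
\begin{equation}\label{eq:first}
  \sum_{i=1}^N\P(X_{N,i}>a_N+b_Nt)\longrightarrow e^{-t}
  \qquad\text{for every }t\in\R .
\end{equation}
Then $\mathcal Q_N:=\sum_{i\le N}\delta_{(X_{N,i}-a_N)/b_N}$ satisfies
$(\mathcal Q_N,\max\mathcal Q_N)\Rightarrow(\mathcal P_\infty,M_\infty)$.
\end{theorem}

We use the Gaussian Poincar\'e inequality in the following form. If $Y$ is a
centred Gaussian vector with possibly singular covariance $\Lambda\le KI$, and
$F$ is continuously differentiable with bounded gradient, then
\begin{equation}\label{eq:poincare}
  \Var F(Y)\le K\,\E\|\nabla F(Y)\|_2^2 .
\end{equation}
This is \cite[Theorem~3.20]{BLM} applied to $z\mapsto F(\Lambda^{1/2}z)$.

\begin{lemma}\label{lem:product}
Let $X$ be a centred Gaussian vector in $\R^N$ with covariance
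$cI\le\Sigma\le KI$, where $c>0$, and put $v_i=\Sigma_{ii}$. Let $u>0$ and let
$h:\R\to[0,1]$ be measurable and zero on $(-\infty,u]$. Then
\begin{equation}\label{eq:product}
  \Big|\E\prod_i\big(1-h(X_i)\big)-\exp\Big(-\sum_i\E h(X_i)\Big)\Big|
  \le\varepsilon+\Big(\frac1{\sqrt c}+\frac u{2c}\Big)\sqrt{K\varepsilon},
\end{equation}
where $\varepsilon:=e^{-cu^2/(4K^2)}\sum_ie^{-u^2/(2v_i)}$.
\end{lemma}

\begin{proof}
Realise $X$ as $Y+\sqrt c\,\xi$, where $Y$ is centred Gaussian with covariance
$\Sigma-cI$ and $\xi$ is an independent standard Gaussian vector. Put
\[
  p(y):=\E h(y+\sqrt c\,\zeta)\in[0,1],\qquad W:=\sum_ip(Y_i).
\]
Differentiating the Gaussian density shows that $p$ is smooth, with bounded
derivative $p'(y)=c^{-1/2}\,\E[\zeta\,h(y+\sqrt c\,\zeta)]$. The $X_i$ are
independent given $Y$, so the left side of \eqref{eq:product} equals
$|\E\prod_i(1-p(Y_i))-e^{-\E W}|$. Since $|1-s-e^{-s}|\le s^2$ on $[0,1]$ and
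$W\ge0$, we have
\[
  \Big|\prod_i\big(1-p(Y_i)\big)-e^{-W}\Big|\le\sum_ip(Y_i)^2,\qquad
  \big|e^{-W}-e^{-\E W}\big|\le|W-\E W| .
\]
Taking expectations and applying \eqref{eq:poincare} to $W$, we bound the left
side of \eqref{eq:product} by
\begin{equation}\label{eq:twosums}
  \sum_i\E\big[p(Y_i)^2\big]+\Big(K\sum_i\E\big[p'(Y_i)^2\big]\Big)^{1/2}.
\end{equation}

Each term here involves a single coordinate. Fix $i$ and let
$\theta:=u/(2v_i)$, so that $u/(2K)\le\theta\le u/(2c)$. We have
$h(z)\le e^{\theta(z-u)}$ for all $z$, and
$\E[|\zeta|e^{s\zeta}]=e^{s^2/2}\,\E|\zeta+s|\le(1+s)e^{s^2/2}$ for $s\ge0$.
Therefore
\[
  p(y)\le q(y):=e^{\theta(y-u)+c\theta^2/2},\qquad
  |p'(y)|\le\big(c^{-1/2}+\theta\big)\,q(y).
\]
As $Y_i$ has variance $v_i-c$,
\[
  \E\big[q(Y_i)^2\big]
  =e^{2\theta^2(v_i-c)-2\theta u+c\theta^2}
  =e^{-u^2/(2v_i)-c\theta^2}
  \le e^{-u^2/(2v_i)}\,e^{-cu^2/(4K^2)}.
\]
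Inserting these bounds into \eqref{eq:twosums} gives \eqref{eq:product}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
To keep track of the maximum, regard the point processes as living on
$(-\infty,\infty]$, where the sets $[t,\infty]$ are compact. By the Laplace
functional criterion \cite[Propositions~3.6 and~3.19]{Resnick}, we have
$\mathcal Q_N\Rightarrow\mathcal P_\infty$ on this space as soon as
\begin{equation}\label{eq:laplace}
  \E\exp\Big(-\int\varphi\dd\mathcal Q_N\Big)\longrightarrow
  \exp\Big(-\int_\R\big(1-e^{-\varphi(s)}\big)e^{-s}\dd s\Big)
\end{equation}
for every continuous $\varphi:(-\infty,\infty]\to[0,\infty)$ that vanishes on
some half-line $(-\infty,t]$.

Given $\varphi$ and $t$, apply Lemma~\ref{lem:product} to $X_N$ with
$u=a_N+b_Nt\to\infty$ and $h(z)=1-e^{-\varphi((z-a_N)/b_N)}$. The expected
product in \eqref{eq:product} is the left side of \eqref{eq:laplace}. By
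\eqref{eq:mills} and \eqref{eq:first}, $\sum_ie^{-u^2/(2v_i)}=O(u)$. Hence
$\varepsilon=O(ue^{-cu^2/(4K^2)})$ and the right side of \eqref{eq:product}
tends to zero. Moreover, \eqref{eq:first} says that the mean measure of
$\mathcal Q_N$, restricted to $[t,\infty)$, converges weakly to $e^{-s}\dd s$.
Thus $\sum_i\E h(X_{N,i})\to\int(1-e^{-\varphi(s)})e^{-s}\dd s$, and
\eqref{eq:laplace} follows.

If point measures $\nu_n$ converge vaguely to $\nu$ on $(-\infty,\infty]$, then
$\nu_n([s,\infty])\to\nu([s,\infty])$ whenever $s\in\R$ is not an atom of
$\nu$. So $\nu\mapsto(\nu|_\R,\max\nu)$ is continuous at every nonzero $\nu$
with no atom at $\infty$, and in particular almost surely at
$\mathcal P_\infty$. The continuous mapping theorem finishes the proof.
\end{proof}

\section{Extremes on the regular tree}\label{sec:tree}

When all variances are one, \eqref{eq:first} is just \eqref{eq:tail}, and only
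the spectrum has to be checked. This recovers \cite[Theorem~3.1]{HKM}. Let
$Q_\T$ be the transition operator of simple random walk on the infinite
$r$-regular tree $\T$. The GFF $\psi$ on $\T$ is the centred Gaussian field
with covariance $g=\sum_{k\ge0}Q_\T^k$.

\begin{theorem}[Extremes on the tree]\label{thm:tree}
Fix $r\ge3$ and sets $V_N\subset\T$ with $|V_N|=N$. Then
$\mathcal Q_N:=\sum_{x\in V_N}\delta_{(\psi(x)/\sigma_r-a_N)/b_N}$ satisfies
$(\mathcal Q_N,\max\mathcal Q_N)\Rightarrow(\mathcal P_\infty,M_\infty)$.
\end{theorem}

\begin{proof}
It is classical that $g(x,x)=\sigma_r^2$ and that the self-adjoint operator
$Q_\T$ on $\ell^2(\T)$ has norm $\rho=2\sqrt{r-1}/r<1$; see
\cite[Lemma~1.24 and Section~10]{Woess}. Hence $g=(I-Q_\T)^{-1}$ lies between
$\frac12I$ and $(1-\rho)^{-1}I$, and so does each of its principal submatrices.
Theorem~\ref{thm:criterion} applies to $(\psi(x)/\sigma_r)_{x\in V_N}$.
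\end{proof}

\section{Extremes on random regular graphs}

\subsection{The diagonal of the Green function}\label{sec:green}

The eigenvalues of $L$ lie in $[0,2]$. The second smallest is the
\emph{spectral gap}, which is positive exactly when the graph is connected. We
need the following two facts for fixed $r\ge3$.
\begin{itemize}
\item[(A)] There is $\kappa=\kappa(r)\in(0,1]$ such that the spectral gap of
$\G_N$ is at least $\kappa$ with $\mathbf P$-probability tending to one. This
is Bollob\'as's bound on the isoperimetric number \cite{Bol88} combined with
Cheeger's inequality \cite[Theorem~4.11]{HLW}.
\item[(B)] Give each vertex of $[N]$ a set of $r$ half-edges, and pair all
half-edges uniformly at random. The probability that the resulting multigraph
is simple has a positive limit, and on that event its conditional law is
$\mathbf P$; see \cite{Bol80} or \cite[Section~2]{Wormald}.
\end{itemize}
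Call a vertex \emph{$\ell$-good} if the ball of radius $\ell$ around it induces
a tree, and \emph{$\ell$-bad} otherwise. A ball of radius $k$ has at most
$r^{k+1}$ vertices. The first lemma is the usual count of short cycles.

\begin{lemma}\label{lem:bad}
Let $\ell=\lceil\sqrt{\log N}\,\rceil$. With $\mathbf P$-probability tending to
one, $\G_N$ has at most $r^{4\ell}$ vertices that are $\ell$-bad.
\end{lemma}

\begin{proof}
In the pairing model, a $k$-cycle with a marked starting vertex is specified by
a sequence of $k$ distinct vertices and an ordered pair of half-edges at each.
There are at most $(Nr(r-1))^k$ such choices. For $3\le k\le N/2$, each is
realised with probability $\prod_{j=1}^k(rN-2j+1)^{-1}\le((r-1)N)^{-k}$. So the
expected number of vertices on $k$-cycles is at most $r^k$. By (B), it is
$O(r^k)$ under $\mathbf P$, uniformly in such $k$.

If $x$ is $\ell$-bad, its ball contains an edge outside a breadth-first
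spanning tree, and hence a cycle of length at most $2\ell+1$. Thus $x$ is
within distance $\ell$ of a vertex on such a cycle. The expected number of
$\ell$-bad vertices is therefore
$O(r^{\ell+1}\sum_{k\le2\ell+1}r^k)=O(r^{3\ell})$, and Markov's inequality
applies.
\end{proof}

The second lemma is deterministic. Like \cite[Lemma~4.4]{HKM}, it compares $G$
with the Green function of the walk killed on a sphere. Here the remainder is
bounded in $\ell^2$, for which the spectral gap is enough.

\begin{lemma}\label{lem:diag}
Let $r\ge3$ and $\ell\ge1$. If an $r$-regular graph on $[N]$ has spectral gap
at least $\kappa>0$, then every $\ell$-good vertex $x$ satisfies
\[
  |G(x,x)-\sigma_r^2|\le\big(2+\kappa^{-1}\big)(r-1)^{-\ell/2}
  +\frac{2r^\ell}{N}.
\]
\end{lemma}

\begin{proof}
Let $d$ be the graph distance, let $\mu$ be the uniform probability vector on
the $r(r-1)^{\ell-1}$ vertices at distance $\ell$ from $x$, and put
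\[
  f(y):=\sigma_r^2\big((r-1)^{-d(x,y)}-(r-1)^{-\ell}\big)_+ .
\]
We claim that $Lf=\one_x-\mu$. First, $Lf(x)=\sigma_r^2(1-\frac1{r-1})=1$. A
vertex $y$ with $0<d(x,y)<\ell$ has one neighbour closer to $x$ and $r-1$
farther away, which gives $Lf(y)=0$. If $d(x,y)=\ell$, only the one closer
neighbour contributes, and
$Lf(y)=-\sigma_r^2(r-2)(r-1)^{-\ell}/r=-\mu(y)$. Beyond distance $\ell$ both
sides vanish.

Applying $G$ and using $GL=I-\Pi$, we obtain
\begin{equation}\label{eq:identity}
  G\one_x=f-\Pi f+G\mu .
\end{equation}
Evaluate this at $x$. Since $\sigma_r^2\le2$, we have
$|f(x)-\sigma_r^2|\le2(r-1)^{-\ell}$ and $0\le\Pi f(x)\le2r^\ell/N$. Finally,
$|G\mu(x)|\le\|G\mu\|_2\le\kappa^{-1}\|\mu\|_2\le\kappa^{-1}(r-1)^{-\ell/2}$.
\end{proof}

\subsection{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\ell=\lceil\sqrt{\log N}\,\rceil$. Let $\Omega_N$ consist of the graphs
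with spectral gap at least $\kappa$ and at most $r^{4\ell}=N^{o(1)}$ vertices
that are $\ell$-bad. By (A) and Lemma~\ref{lem:bad},
$\mathbf P(\Omega_N)\to1$. Fix a sequence $\G_N\in\Omega_N$.

We remove the zero eigenvalue of $G$ by adding a small random constant to the
field. With $\zeta$ independent of $\Psi_N$, set
\[
  X_{N,x}:=\sigma_r^{-1}\big(\Psi_N(x)+N^{-1/2}\zeta\big),\qquad x\in[N].
\]
This vector has covariance $\sigma_r^{-2}(G+\Pi)$. The eigenvalues of $G+\Pi$
are $1$ and the reciprocals of the nonzero eigenvalues of $L$, so they lie in
$[\frac12,\kappa^{-1}]$. As $1\le\sigma_r^2\le2$, the spectral hypothesis of
Theorem~\ref{thm:criterion} holds with $c=\frac14$ and $K=\kappa^{-1}$.

To check \eqref{eq:first}, fix $t$ and write $u=a_N+b_Nt$ and
$v_x=\sigma_r^{-2}(G(x,x)+1/N)$. Lemma~\ref{lem:diag} gives
$v_x=1+o(1/\log N)$ uniformly over $\ell$-good $x$. Because
$a_N/b_N\sim2\log N$, it follows that $u/\sqrt{v_x}=a_N+b_N(t+o(1))$, again
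uniformly. There are $(1-o(1))N$ good vertices, so by \eqref{eq:tail}
\[
  \sum_{x\ \ell\text{-good}}\P(X_{N,x}>u)\longrightarrow e^{-t}.
\]
At the other vertices we use only $v_x\le\kappa^{-1}$:
\[
  \sum_{x\ \ell\text{-bad}}\P(X_{N,x}>u)\le r^{4\ell}e^{-\kappa u^2/2}
  =N^{-\kappa+o(1)}\longrightarrow0 .
\]
Theorem~\ref{thm:criterion} now gives
$(\mathcal Q_N,\max\mathcal Q_N)\Rightarrow(\mathcal P_\infty,M_\infty)$. The
pair $(\mathcal P_N,M_N)$ is the translate of $(\mathcal Q_N,\max\mathcal Q_N)$
by $-a_N\zeta/(\sigma_r\sqrt N)$, which tends to zero in probability.
Translation is jointly continuous in the measure and the shift, so Slutsky's
theorem yields the convergence under $\P^{\G_N}$.

The sequence $\G_N\in\Omega_N$ was arbitrary. Hence, for bounded continuous
$F$, we have $\E^{\G_N}F(\mathcal P_N,M_N)\to\E F(\mathcal P_\infty,M_\infty)$
uniformly over $\Omega_N$. Averaging over the graph proves the convergence
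under $\P_N$. The last assertion follows because
$\P(M_\infty\le t)=\exp(-e^{-t})$ is continuous in $t$.
\end{proof}

\begin{remark}
At fixed degree $r\ge3$, the same proof covers the zero-average membrane model
\cite[Theorem~1.1]{CHHK}, whose covariance is $G^2$. On $\Omega_N$ the spectrum
of $G^2+\Pi$ lies in $[\frac14,\kappa^{-2}]$. At an $\ell$-good vertex $x$,
\eqref{eq:identity} gives
$\|G\one_x-f\|_2\le2r^\ell N^{-1/2}+\kappa^{-1}(r-1)^{-\ell/2}$. Summing over
spheres gives $\|f\|_2^2=\tau_r^2+O(\ell(r-1)^{-\ell})$, where
$\tau_r^2=(r-1)((r-1)^2+1)/(r-2)^3$. Thus
$G^2(x,x)=\|G\one_x\|_2^2=\tau_r^2+o(1/\log N)$, and the argument above applies
with $\tau_r$ in place of $\sigma_r$, $c=(2\tau_r)^{-2}$ and
$K=(\kappa\tau_r)^{-2}$.
\end{remark}

\end{document}
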